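# Path Distributions of Symmetric Diffusion Networks: Universality out of Equilibrium and a Tree Criterion in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric diffusion network is a continuous-time Hopfield network with symmetric weights and constant additive noise. We determine which laws on path space its visible units can approximate, when activations are reflected in $[-1,1]$ and the number of hidden units, the weights and the self-connections are unrestricted.

Started from a fixed state, with any fixed noise level and on a finite horizon, these networks approximate in total variation exactly the laws that are absolutely continuous with respect to reflected Brownian motion. In equilibrium, with the noise level free, they approximate weakly exactly those continuous stationary processes whose samples, at every mesh, extend to an automorphism-invariant random field on the 3-regular tree. The same condition characterizes the continuous stationary limits of functions of reversible Markov processes. It is strictly stronger than time reversibility combined with reflection positivity.

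## Introduction

Since the late 1980s, denseness theorems have justified the use of feed-forward artificial neural networks as non-parametric approximators of functions (see Hornik, Stinchcombe and White [1989]). Market risk, however, often depends on a whole trajectory. The last chapter of Diagne [2002] therefore asks for networks that approximate probability distributions on spaces of continuous paths. It points to the diffusion networks of Movellan and McClelland [1993] and of Mineiro, Movellan and Williams [1997], and in particular to the symmetric ones, which admit contrastive Hebbian learning. It leaves open which path distributions such networks can represent. Their architecture has three apparent drawbacks:

- The noise level is constant.
- All interactions are pairwise.
- The weights are symmetric, so no unit can observe another without acting back on it.

Earlier universality results address other settings. Funahashi and Nakamura [1993] approximate deterministic trajectories using non-symmetric weights. Le Roux and Bengio [2008], Tzen and Raginsky [2019] and Chen, Jiang, Rao and Shea-Brown [2023] approximate a target distribution at a single time. Kwossek, Prömel and Teichmann [2025] approximate stochastic differential equations by replacing their coefficients with feed-forward networks. Closest to our first result, Šíma and Orponen [2003] simulate discrete computations with noiseless symmetric networks driven by an internal clock. We know of no earlier description of the path laws attainable with symmetric weights.

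The first chapter shows that pairwise weights between identical units can realize the dynamics of any smooth potential. It then proves universality on a finite horizon for networks started from a fixed state (Theorem 1.3.3).

The second chapter contains the main result (Theorem 2.1.2), which concerns equilibrium with a free noise level. A stationary sequence is time reversible when it is invariant under the automorphisms of the 2-regular tree, that is, the line. We show that passing from degree 2 to degree 3, at every sampling mesh, gives the exact condition for a continuous process to be approximable. The same condition decides whether the process is a limit of partially observed reversible Markov processes of any kind. It was known that time-symmetric observations can be incompatible with hidden detailed balance (see Tu [2008], Skinner and Dunkel [2021]). The criterion here is both necessary and sufficient.

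The third chapter gives applications. The classical necessary condition is Osterwalder–Schrader reflection positivity (see Klein [1978]). It suffices for scalar Gaussian processes, but a stochastic volatility model with six regimes shows that it does not suffice in general. Finally, imitating a stationary law that fails the tree criterion requires free energy at least proportional to the duration, whatever the size of the network.

## Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $I$ | The activation range $[-1,1]$ |
| $d$ | Number of visible units |
| $B$, $L$ | Standard Brownian motion and normal reflection term |
| $\mathcal F_t^X$ | History of $X$ up to time $t$ |
| $\Vert P-Q\Vert$ | Total variation distance, $\sup_A\lvert P(A)-Q(A)\rvert$ |
| $H(P\mid Q)$ | Relative entropy |
| $\mathbb T_k$ | The infinite tree with all degrees equal to $k$ |
| $\Psi$ | The squasher $\Psi(u)=(1-e^{-u})/(1+e^{-u})$ |

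Weak convergence of path laws refers to uniform convergence on bounded time intervals. Constants $C$ do not depend on the parameter being sent to its limit.

# Chapter 1. Denseness Properties of Symmetric Diffusion Networks

## 1.1 The Network Model

Fix a continuous convex function $U$ on $I$, smooth in the interior, with $\int_I(U')^2<\infty$. The standard choice takes $U'$ to be a positive multiple of $\Psi^{-1}$.

### 1.1.1 Definition: Gradient Diffusions and Symmetric Networks

A potential $V$ on $I^n$ is *admissible* if $V$ or $V-\sum_iU(x_i)$ is smooth on $I^n$. Its *gradient diffusion* with noise level $\sigma>0$ is the solution in $I^n$ of
$$dX_t=-\nabla V(X_t)\,dt+\sigma\,dB_t+dL_t. \tag{1.1}$$
It is *in equilibrium* if $X_0$ has the law $\mu(dx)\propto e^{-2V(x)/\sigma^2}dx$. It is a *symmetric network* if
$$V(x)=-\tfrac12x^TWx-\theta^Tx+\sum_{i=1}^nU(x_i),\qquad W=W^T. \tag{1.2}$$
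The *visible law* is the law of the path of the first $d$ coordinates.

This is the model of Movellan and McClelland [1993], with the conventions that activations are reflected at the ends of their range and that diagonal weights are allowed.

### 1.1.2 Recall: Three Standard Facts

**(F1)** Equation (1.1) has a unique strong solution. On $[0,T]$ its law has a density with respect to reflected Brownian motion, with second moment bounded uniformly in the starting point. It is reversible for $\mu$, with Dirichlet form
$$\mathcal E(u)=\frac{\sigma^2}{2}\int|\nabla u|^2d\mu,\qquad u\in H^1(I^n).$$
The possible singularity of $U'$ is harmless. The transition density of reflected Brownian motion on $I$ is at most $C(1+t^{-1/2})$, so $\int_0^TU'(X_{i,t})^2dt$ has all exponential moments by Khasminskii's lemma. Girsanov's theorem gives existence, and convexity of $U$ gives pathwise uniqueness.

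**(F2)** Let $b$ be either $-\nabla V$ with $V$ admissible, or a bounded predictable functional of the path. Let $P^b$ be the law on $[0,T]$ of the reflected equation with drift $b$. Suppose that $X$ has the same initial law and, in some filtration, has drift $b+r_t$ with $E\int_0^T|r_t|^2dt<\infty$. Then its law $P$ satisfies
$$2\|P-P^b\|^2\le H(P\mid P^b)\le\frac1{2\sigma^2}\int_0^TE\big|E(r_t\mid\mathcal F_t^X)\big|^2dt. \tag{1.3}$$
This combines Pinsker's inequality, the innovation theorem and Girsanov's theorem (see Liptser and Shiryaev [1977]).

**(F3)** Let $X$ be a gradient diffusion in equilibrium. If $g\in L^2(\mu)$ and $|\int gu\,d\mu|\le K\mathcal E(u)^{1/2}$ for all smooth $u$, then
$$E\sup_{t\le T}\Big|\int_0^tg(X_s)\,ds\Big|^2\le CTK^2. \tag{1.4}$$
For smooth $u$,
$$E\sup_{t\le T}|u(X_t)-u(X_0)|^2\le CT\,\mathcal E(u). \tag{1.5}$$
Here $C$ is an absolute constant. These are the Kipnis–Varadhan and Lyons–Zheng inequalities (see Komorowski, Landim and Olla [2012], Lyons and Zheng [1988]).

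## 1.2 Realization of Smooth Potentials by Pairwise Weights

Put
$$G(a)=-\tfrac12\log\int_0^\infty e^{-(v-a)^2}dv,$$
and let $\bar v(a)$ be the mean of the density proportional to $e^{-(v-a)^2}$ on $[0,\infty)$. Then $G'(a)=a-\bar v(a)$.

The first lemma adapts the differentiation argument of Leshno, Lin, Pinkus and Schocken [1993] to sums whose output weights all equal one.

### 1.2.1 Lemma

*The functions $q+\sum_{k=1}^mG\circ\ell_k$, with $m\ge0$, $q$ a polynomial of degree at most two and $\ell_k$ affine, are dense in $C^1(I^n)$.*

**Proof:** The density above has variance at most $1/2$, so $G''=1-2\operatorname{var}(v)$ is bounded. Since $G$ is non-constant and has a finite limit at $+\infty$, it is not a polynomial.

For $j\ge4$, the derivative $G^{(j)}$ takes both signs. Otherwise one of $\pm G^{(j-2)}$ would be convex and non-constant. It would then tend to $+\infty$ at one end of the line, making $G''$ unbounded.

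The closure $\mathcal C$ of our class is stable under addition. Suppose that it contains all polynomials of degree less than $j$, where $j\ge3$. Fix a linear form $l$, a point $a$ and $c>0$, and put $\epsilon=(c/N)^{1/j}$. As $N\to\infty$,
$$N\Big[G(a+\epsilon l)-\sum_{i<j}\frac{G^{(i)}(a)}{i!}(\epsilon l)^i\Big]\longrightarrow\frac{c\,G^{(j)}(a)}{j!}\,l^j\quad\text{in }C^1(I^n).$$
Thus $\mathcal C$ contains every real multiple of $l^j$. For $j=3$, the second sign comes from replacing $l$ by $-l$. These powers span the homogeneous polynomials of degree $j$. By induction $\mathcal C$ contains all polynomials, and they are dense. ♦

### 1.2.2 Proposition: Reduction to Pairwise Weights

*Let $V$ be smooth on $I^n$, and fix $\sigma,T>0$. The law on $[0,T]$ of its gradient diffusion is a total variation limit of the laws of the first $n$ units of symmetric networks with noise level $\sigma$, in each of the following cases:*

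*a) The diffusion starts at $x_0$ and the networks start at $(x_0,-1,\dots,-1)$.*

*b) The diffusion and the networks are in equilibrium.*

**Proof:** Rescaling time and dividing $V$ and $U$ by $\sigma^2$, we may assume $\sigma=1$.

*First Step: choice of the weights.* We first approximate the diffusion with potential
$$\bar V(x)=q(x)+\sum_kG(\ell_k(x))+\sum_iU(x_i).$$
Add units $y_1,\dots,y_m$, put $v_k=M(1+y_k)$, and consider
$$q(x)+\sum_iU(x_i)+\sum_k\Big[\tfrac12\big(v_k-\ell_k(x)\big)^2+U(y_k)\Big].$$
Up to a constant this has the form (1.2). The drift of $x$ is $-\nabla\bar V(x)+r$, where
$$r=\sum_k\big(v_k-\bar v(\ell_k(x))\big)\nabla\ell_k .$$

If the input $\ell_k(x)$ is frozen at $a$, the equilibrium law $\nu_a^M$ of $v_k$ has density proportional to $\exp\{-(v-a)^2-2U(v/M-1)\}$ on $[0,2M]$. Uniformly for bounded $a$, its moments stay bounded and its mean tends to $\bar v(a)$ as $M\to\infty$. Dominated convergence also shows that the equilibrium law of $x$ tends in total variation to that of $\bar V$. By (1.3), it suffices in both cases to prove
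$$\int_0^TE\big|E(r_t\mid\mathcal F^x_t)\big|^2dt\longrightarrow0. \tag{1.6}$$

*Second Step: proof of (1.6).* Drop the index $k$. With input $a_t=\ell(x_t)$, the variable $v$ has drift $-M^2(v-a_t)-MU'(v/M-1)$. Let $v'$ solve the same equation with the same noise and another input $a'$. Monotonicity of $U'$ and of the reflection gives
$$|v_t-v'_t|\le e^{-M^2(t-s)}|v_s-v'_s|+\sup_{[s,t]}|a-a'|. \tag{1.7}$$
Comparison with a stationary solution for $a'=0$ shows that $Ev_t^4\le C$. In particular $E|r_t|^2\le C$.

Fix $t\ge1/M$ and put $s=t-1/M$. Let $\mathcal F_s$ be the history of the whole network. Using extra independent randomness, start $v'$ at time $s$ with law $\nu^M_{\ell(x_s)}$, and keep its input frozen at $\ell(x_s)$. Given $\mathcal F_s$, the variable $v'_t$ still has this law. Put $\zeta=v'_t-E(v'_t\mid\mathcal F_s)$.

For fixed $M$ the process $r$ is bounded. Girsanov's theorem therefore gives a measure $\tilde P$ that removes $r$ from the drift of $x$ on $[s,t]$, and
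$$\|P-\tilde P\|^2\le\tfrac14E\int_s^t|r_u|^2du\le C/M.$$
Under $\tilde P$, the path $x$ on $[s,t]$ solves the autonomous equation for $\bar V$, driven by a Brownian motion independent of the hidden noises. This has two consequences.

First, (F1) shows that $\sup_{[s,t]}|x-x_s|\to0$ in probability under $\tilde P$, hence in $L^2(P)$, uniformly in $t$. By (1.7),
$$v_t-\bar v(\ell(x_t))-\zeta\longrightarrow0\quad\text{in }L^2(P).$$

Second, under $\tilde P$ the variable $\zeta$ and the path $x$ on $[0,t]$ are conditionally independent given $\mathcal F_s$. The conditional law of $\zeta$ is the same as under $P$. For every $\mathcal F_t^x$-measurable $\Phi$ with $|\Phi|\le1$, we get $\tilde E(\zeta\Phi)=0$. The Cauchy–Schwarz inequality gives
$$|E(\zeta\Phi)|\le2\big(E\zeta^2\,\|P-\tilde P\|\big)^{1/2}\le CM^{-1/4}.$$
Thus $E(\zeta\mid\mathcal F_t^x)\to0$ in $L^1$. It also converges in $L^2$, because its fourth moments are bounded. This proves (1.6).

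*Third Step: general $V$.* Choose a smooth $\tilde U$ such that $\|U-\tilde U\|_\infty+\|U'-\tilde U'\|_{L^2}$ is small. By Lemma 1.2.1, choose $q+\sum_kG\circ\ell_k$ close to $V-\sum_i\tilde U(x_i)$ in $C^1$.

The diffusion with potential $V$ has bounded drift, so its coordinates satisfy
$$E\int_0^Tg(X_{i,t})\,dt\le C\|g\|_{L^1},\qquad g\ge0.$$
To see this for continuous $g$, apply Itô's formula to the solution of $\varphi''=g-\frac12\int_Ig$ with $\varphi'(\pm1)=0$. The general case follows. Hence $E\int_0^T|\nabla V-\nabla\bar V|^2(X_t)\,dt$ is arbitrarily small. The two equilibrium densities are also uniformly close, and (1.3) completes the proof. ♦

## 1.3 Universal Approximation on Path Space

A *switched potential* equals a smooth function $V_j(x)$ on each interval $J_j$ of a finite partition of $[0,T]$.

### 1.3.1 Lemma: A Clock

*Fix $\sigma$ and a starting point. The law of the diffusion with a switched potential is a total variation limit of marginal laws of gradient diffusions with smooth potentials, noise level $\sigma$ and deterministic starting states.*

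**Proof:** Reflected Brownian motion started at $-1$ has mean
$$m(t)=-\frac8{\pi^2}\sum_{k\ \mathrm{odd}}k^{-2}e^{-k^2\pi^2\sigma^2t/8},$$
which is continuous and strictly increasing. Hence there are polynomials $p_j$ for which $\int_0^T|p_j(m(t))-1_{J_j}(t)|^2dt$ is arbitrarily small.

Add coordinates $c_1,\dots,c_N$ started at $-1$, let $\bar c$ be their average, and use the potential $\sum_jp_j(\bar c)V_j(x)$. Each $c_i$ has drift $O(1/N)$, so it stays within $O(1/N)$ of the reflected Brownian motion driven by its own noise. By the law of large numbers, $\bar c_t\to m(t)$ in probability. Apply (1.3) to $x$. ♦

Call a drift *elementary* if
$$b(t,x)=\beta_t(\varepsilon_1,\dots,\varepsilon_m),\qquad\varepsilon_j=\operatorname{sign}\ell_j(x_{s_j}),$$
where:

- $0<s_j<T$, and each $\ell_j$ is affine and non-constant;
- $\beta_t$ is an $\mathbb R^d$-valued polynomial, piecewise constant in $t$;
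- for some $\delta>0$, the polynomial $\beta_t$ does not involve its $j$th variable when $t\le s_j+\delta$.

To produce such a drift, hidden units must record the signs $\varepsilon_j$. We use the modulated bistable well familiar from the thermodynamics of computation (see Bennett [1982]). Its scaling is chosen so that the reaction on the visible path vanishes in total variation.

### 1.3.2 Lemma: Memory without Reaction

*For elementary $b$, the law $P^b$ on $C([0,T],I^d)$, started at $x_0$, is a total variation limit of visible laws of diffusions with switched potentials, the same noise level and deterministic starting states.*

**Proof:** Add coordinates $z_1,\dots,z_m$ started at zero. For small $\eta<\delta$, use the potential $-x\cdot\beta_t(z)+\sum_jV_j$, where
$$V_j=\begin{cases}z_j^2/(2\eta),&t<s_j,\\ -\eta^{-2/3}z_j\,\ell_j(x),&s_j\le t<s_j+\eta,\\ -z_j^2/(2\eta),&t\ge s_j+\eta.\end{cases}$$

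*Reading.* Itô's formula gives $Ez_j(s_j)^2\le\sigma^2\eta/2$. On $[s_j,s_j+\eta]$ it gives
$$\frac d{dt}Ez_j^2\le\eta^{-1}Ez_j^2+C\eta^{-1/3},$$
so $Ez_j^2\le C\eta^{2/3}$ there. The reaction on $x$ is the drift $\eta^{-2/3}z_j\nabla\ell_j$, and
$$E\int_{s_j}^{s_j+\eta}|\eta^{-2/3}z_j\nabla\ell_j|^2dt\le C\eta^{1/3}. \tag{1.8}$$

By (1.3), the laws of $x$ have bounded entropy relative to reflected Brownian motion, so their densities are uniformly integrable. Consequently $\ell_j(x_{s_j})$ is bounded away from zero in probability, and the oscillation of $x$ on the reading interval tends to zero in probability. The initial value of $z_j$ and its noise on that interval are $O_P(\eta^{1/2})$. Therefore
$$z_j(s_j+\eta)=\eta^{1/3}\big(\ell_j(x_{s_j})+o_P(1)\big).$$

*Storing.* Measure time from $s_j+\eta$, and suppose $z_j(0)\ge c\eta^{1/3}$ with $c>0$ fixed. The negative case is symmetric. For small $\eta$, the drift of $z_j$ is at least $A=c\eta^{-2/3}/4$ until $z_j$ falls to $c\eta^{1/3}/2$. Up to that time, Skorokhod's formula gives
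$$z_j(t)\ge\min\Big\{z_j(0)+At+\sigma B_t,\ \ 1+\inf_{u\le t}\big[A(t-u)+\sigma(B_t-B_u)\big]\Big\}.$$
The second entry tends to $1$ uniformly on $[0,T]$. In the first entry, $-\inf_t(At+\sigma B_t)$ is exponential with mean $O(\eta^{2/3})$, which is negligible against $\eta^{1/3}$. With probability tending to one, the lower level is thus never reached, and $z_j(t)\to1$ for each $t>0$.

Returning to the original time, $z_j(t)-\varepsilon_j\to0$ in probability for every $t>s_j$. Together with (1.8), this shows that the drift of $x$ minus $b(t,x)$ tends to zero in $L^2(dt\times P)$. Apply (1.3). ♦

### 1.3.3 Theorem: Symmetric Networks as Universal Approximators

*Fix $d$, $T$, $\sigma>0$ and $x_0\in I^d$. Let $Q$ be the law on $C([0,T],I^d)$ of reflected Brownian motion with noise level $\sigma$, started at $x_0$. Consider all symmetric networks with noise level $\sigma$ and a deterministic starting state whose visible part is $x_0$.*

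*a) The total variation closure of their visible laws is $\{P:P\ll Q\}$.*

*b) Their weak closure is the set of all laws on $C([0,T],I^d)$ whose paths start at $x_0$.*

**Proof:** a) Every visible law is absolutely continuous by (F1), and this property passes to total variation limits.

Conversely, it suffices to approximate a law $P$ whose density is bounded above and away from zero. Reflected Brownian motion generates the same filtration as its driving noise. By martingale representation,
$$\frac{dP}{dQ}=\exp\Big(\frac1\sigma\int_0^Tb\cdot dB-\frac1{2\sigma^2}\int_0^T|b|^2dt\Big)$$
for a predictable $b\in L^2(dt\times Q)$.

The history up to time $t$ is generated by the signs of $x_i(s)-c$, for rational $c$ and rational $s\in(0,t)$. So there are elementary drifts $b_n\to b$ in $L^2(dt\times Q)$. Their Girsanov densities converge in probability and have mean one, hence converge in $L^1(Q)$. Now apply Lemma 1.3.2, Lemma 1.3.1 and Proposition 1.2.2 a), in that order.

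b) The reflection map is continuous and fixes paths in $I^d$. Hence $Q$ charges every neighbourhood of every path starting at $x_0$. Conditioning on small neighbourhoods approximates point masses, and their finite mixtures are weakly dense. ♦

# Chapter 2. Characterization of Equilibrium Path Distributions

## 2.1 Tree Extensions

Let $\mathcal S$ be the weak closure, among laws on $C([0,\infty),I^d)$, of the visible laws of symmetric networks in equilibrium. The size, the weights, the biases and the noise level may all vary. Every member of $\mathcal S$ is stationary.

### 2.1.1 Definition: Tree Extension

Let $X$ be stationary. A *$k$-extension at mesh $h$* is an $I^d$-valued random field $(\xi_v)_{v\in\mathbb T_k}$ such that:

- its law is invariant under all automorphisms of $\mathbb T_k$;
- along any path $v_0,v_1,\dots$ without backtracking, $(\xi_{v_j})_{j\ge0}$ has the law of $(X_{jh})_{j\ge0}$.

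A *hidden reversible process* is a process $f(Z_t)$, where $Z$ is a stationary reversible Markov process on a standard Borel space and $f$ is a measurable map into $I^d$.

### 2.1.2 Theorem: The Tree Criterion

*Let $X$ be a stationary process with continuous paths in $I^d$. The following are equivalent.*

*i) The law of $X$ belongs to $\mathcal S$.*

*ii) Each finite-dimensional distribution of $X$ is a weak limit of the corresponding distributions of hidden reversible processes.*

*iii) $X$ has a 3-extension at every mesh $h>0$.*

*iv) $X$ has a $k$-extension for every $k\ge2$ and every mesh $h>0$.*

The proof uses two auxiliary results.

## 2.2 From Trees to Reversible Chains

An invariant scenery seen from simple random walk is reversible (see Lyons and Peres [2016]). We need a finite-state version of this fact.

### 2.2.1 Lemma

*Let $\xi$ be an automorphism-invariant field on $\mathbb T_k$ with finitely many values. Let $(S_j)$ be an independent simple random walk from a vertex $o$. For every $n$ there are a finite stationary reversible Markov chain $(Z_j)$ and a map $f$ such that $(f(Z_j))_{j\le n}$ has the law of $(\xi_{S_j})_{j\le n}$.*

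**Proof:** Let $A_v$ be the isomorphism class of the labelled ball of radius $n$ rooted at $v$, and let $f(A_v)=\xi_v$. An automorphism exchanges the ends of any edge, so $(A_o,A_{S_1})$ is exchangeable. Let $Z$ be the stationary Markov chain for which $(Z_0,Z_1)$ has this law. It is reversible. Write $\Pi$ for its transition matrix.

Fix functions $g_0,\dots,g_n$ of the labels. Define
$$u_n(v)=g_n(\xi_v),\qquad u_j(v)=g_j(\xi_v)\,\frac1k\sum_{w\sim v}u_{j+1}(w).$$
Both $u_j(v)$ and the average in this formula depend only on the isomorphism class of the labelled ball of radius $n-j$. So both are functions of $A_v$. At $o$, the average therefore equals
$$E\big(u_{j+1}(A_{S_1})\mid A_o\big)=\Pi u_{j+1}(A_o).$$
Hence $u_j=(g_j\circ f)\,\Pi u_{j+1}$ on the state space of $Z$, and
$$E\prod_{j=0}^ng_j(f(Z_j))=Eu_0(A_o)=E\prod_{j=0}^ng_j(\xi_{S_j}).\qquad♦$$

## 2.3 From Reversible Chains to Gradient Diffusions

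Diffusions in deep wells are known to behave like Markov chains (see Freidlin and Wentzell [2012]). Here we need a prescribed chain and uniform control of the visible path, so we give a direct construction.

### 2.3.1 Lemma

*Let $Z$ be a stationary reversible Markov chain in continuous time on a finite set. Let $f$ map its states into $(-1,1)^d$, and suppose that all jumps of $f(Z)$ have size at most $\epsilon$. For every $T$, there are a smooth potential on $I^{d+3}$ and a noise level whose equilibrium gradient diffusion $Y$ can be coupled with $Z$ so that*
$$\Pr\Big(\sup_{t\le T}|Y_t^{\rm vis}-f(Z_t)|>9\epsilon\Big)\le\epsilon .$$

**Proof:** Write $\mathcal A$ for the generator of $Z$ and $\pi$ for its stationary law, discarding states of mass zero. Join distinct states $z,z'$ by an edge $e$ if $c_e=\pi_z\mathcal A(z,z')>0$. By reversibility, $c_e$ does not depend on the order of its ends. Orient each edge as $e=(z,z')$ and put $\partial_eg=g(z')-g(z)$.

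*First Step: the geometry.* Put $m_z=(f(z),t_z,t_z^2,t_z^3)$ with distinct $t_z\in(0,1)$. Any set of at most four of these points is affinely independent. Thus the segments corresponding to the edges meet only at common ends. Let $\Gamma$ be the union of the points and segments, and $\Gamma_r$ its $r$-neighbourhood. Set
$$D_e=m_{z'}-m_z,\qquad s_e(y)=(y-m_z)\cdot D_e/|D_e|^2.$$

Fix a smooth non-decreasing function $\omega$ that equals $0$ up to $1/3$ and $1$ from $2/3$ on. For a function $g$ on the states, define $\hat g=g(z)$ within distance $3r$ of $m_z$, and
$$\hat g=g(z)+\omega(s_e)\,\partial_eg$$
within distance $3r$ of the segment $e$. For sufficiently small $r\le\epsilon$, these definitions agree on overlaps and $\Gamma_{3r}$ lies inside the cube. Multiply by a fixed smooth cutoff that equals one on $\Gamma_{2r}$ and has support in $\Gamma_{3r}$. Then $\hat g$ is smooth on the cube and depends linearly on $g$.

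Let $\phi$ be a smooth probability density supported in the ball of radius $r$. Put
$$\phi_z=\phi(\cdot-m_z),\qquad\psi_e=\int_0^1\phi(\cdot-m_z-sD_e)\,ds,$$
so that $\operatorname{div}(\psi_eD_e)=\phi_z-\phi_{z'}$. For $\delta>0$ define
$$\rho=\sum_z\pi_z\phi_z+\delta^2\sum_e\frac{c_e|D_e|^2\,\psi_e}{\omega'(s_e)+\delta}+\delta^3. \tag{2.1}$$
This function is smooth and positive, and its last two terms have mass $O(\delta)$. Let $Y$ be the equilibrium gradient diffusion with $\sigma^2=2\delta^{-2}$ and $V=-\delta^{-2}\log\rho$. Its generator is $\delta^{-2}\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$. We let $\delta\to0$.

*Second Step: finite-dimensional distributions.* Since $\nabla\hat g=0$ on the support of each $\phi_z$, we have $\delta^{-2}\rho\nabla\hat g=J+R$, where
$$J=\sum_ec_e\,\partial_eg\,\psi_eD_e,\qquad R=\delta\nabla\hat g-\sum_e\frac{\delta}{\omega'(s_e)+\delta}\,c_e\,\partial_eg\,\psi_eD_e.$$

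Now $\operatorname{div}J=\sum_z\pi_z\mathcal Ag(z)\phi_z$. Therefore $\rho^{-1}\operatorname{div}J-\widehat{\mathcal Ag}$ has norm $O(\delta)$ in $L^1(\rho\,dy)$.

Comparing each term of $R$ with the corresponding term of (2.1) gives
$$\delta^2\int\frac{|R|^2}\rho\le C\delta+C\sum_e\int\frac{\delta^2\psi_e}{\omega'(s_e)+\delta}\le C\delta.$$
After integration by parts, (1.4) applies to $\rho^{-1}\operatorname{div}R$ with $K^2=O(\delta)$. As $\hat g$ vanishes near the boundary, Itô's formula yields
$$\hat g(Y_t)-\hat g(Y_0)-\int_0^t\widehat{\mathcal Ag}(Y_s)\,ds=M^g_t+e^g_t,\qquad E\sup_{t\le T}|e^g_t|\to0, \tag{2.2}$$
where $M^g$ is a martingale.

Take conditional expectations in (2.2) for a basis of functions $g$, and apply Gronwall's lemma. For $s<t$ this gives
$$E\big(\hat g(Y_t)\mid\mathcal F_s^Y\big)-\widehat{e^{(t-s)\mathcal A}g}\,(Y_s)\longrightarrow0\quad\text{in }L^1.$$
At a fixed time, $Y$ lies within distance $r$ of $m_z$ with probability $\pi_z+O(\delta)$, and then $\hat g(Y)=g(z)$. By successive conditioning, the indices of the balls occupied at finitely many fixed times converge jointly in law to the values of $Z$ at those times.

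*Third Step: uniform control.* Choose a smooth $u$ that vanishes on $\Gamma_r$ and equals one outside $\Gamma_{2r}$. Then $\mathcal E(u)=O(\delta)$. By (1.5), $Y$ stays in $\Gamma_{2r}$ during $[0,T]$ with probability tending to one. On that set,
$$|y^{\rm vis}-\hat f(y)|\le2r+\epsilon\le3\epsilon. \tag{2.3}$$

Divide $[0,T]$ by a grid $(t_j)$ of mesh $\tau$, with $\tau\|\widehat{\mathcal Af}\|_\infty\le\epsilon$. Apply Doob's inequality to the submartingale $(|M^f_t-M^f_{t_j}|-2\epsilon)^+$. With (2.2) and the second step,
$$\limsup_{\delta\to0}\Pr\Big(\sup_{[t_j,t_{j+1}]}|M^f-M^f_{t_j}|>3\epsilon\Big)\le\epsilon^{-1}E\big(|f(Z_\tau)-f(Z_0)|-\epsilon\big)^+.$$
The right side is $O(\tau^2)$, because a positive contribution requires two jumps.

Couple the processes so that $\hat f(Y_{t_j})=f(Z_{t_j})$ for all $j$ with probability tending to one. Outside an event of probability $O(\tau)+o(1)$, on every grid interval $\hat f(Y)$ moves at most $5\epsilon$ from its initial value, and $f(Z)$ moves at most $\epsilon$. With (2.3), the uniform distance is at most $9\epsilon$. Choose first $\tau$ and then $\delta$ small. ♦

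## 2.4 Proof of Theorem 2.1.2

The implications i) $\Rightarrow$ ii) and iv) $\Rightarrow$ iii) are immediate.

**ii) $\Rightarrow$ iv).** Take a hidden reversible process $f(Z)$. Assign a stationary state to a root of $\mathbb T_k$, and propagate it independently along the edges with the time-$h$ transition kernel. By reversibility, the resulting law does not depend on the root, so it is automorphism invariant. Applying $f$ gives a $k$-extension of $f(Z)$.

Choose a sequence of such processes whose laws at the times $0,h,2h,\dots$ converge to that of $X$. The space $(I^d)^{\mathbb T_k}$ is compact, so their extensions have a weak limit point. It is a $k$-extension of $X$.

**iii) $\Rightarrow$ ii).** Let $\xi$ be a 3-extension at mesh $h$. Let $S(t)$ be an independent simple random walk on $\mathbb T_3$ with jump rate $3/h$. Fix $0=t_0<\dots<t_n$, and let $d_{ij}$ be the graph distance between $S(t_i)$ and $S(t_j)$. The walk escapes at speed $1/3$ per step, so
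$$h\,d_{ij}\longrightarrow|t_i-t_j|\quad\text{in probability as }h\to0.$$

Let $w_i$ be the projection of $S(t_i)$ on the path joining $S(t_0)$ to $S(t_n)$. In a tree,
$$\operatorname{dist}(S(t_i),w_i)=\tfrac12(d_{0i}+d_{in}-d_{0n}),\qquad\operatorname{dist}(S(t_0),w_i)=\tfrac12(d_{0i}+d_{0n}-d_{in}).$$
After multiplication by $h$, these distances tend to $0$ and $t_i$ respectively. Condition on the walk, and use the extension property and the continuity of $X$. It follows that $\xi_{S(t_i)}-\xi_{w_i}\to0$ in probability, and that $(\xi_{w_i})_i$ converges in law to $(X_{t_i})_i$.

For fixed $h$, round $\xi$ to finitely many values and apply Lemma 2.2.1 with a large number of steps. Run the resulting chain at the times of a Poisson process of rate $3/h$. This gives hidden reversible processes approximating the law of $(\xi_{S(t_i)})_i$, which proves ii).

**iv) $\Rightarrow$ i).** Fix $T$ and $\epsilon$. Let $N$ be an independent Poisson process of rate $1/h$, and put $n=\lceil2T/h\rceil$. For small $h$, with probability at least $1-\epsilon$,
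$$N(T)\le n,\qquad\max_{j<n}|X_{(j+1)h}-X_{jh}|\le\epsilon,\qquad\sup_{t\le T}|X_{hN(t)}-X_t|\le\epsilon.$$

Take a $k$-extension with $k\ge n/\epsilon$. With probability at least $1-\epsilon$, simple random walk does not backtrack during its first $n$ steps. Conditionally on this, it reads a copy of $(X_{jh})_{j\le n}$.

Round the field to finitely many interior points, with error at most $\epsilon$, and apply Lemma 2.2.1. In the resulting chain, replace every transition that changes $f$ by more than $3\epsilon$ with a holding step. This preserves reversibility and the stationary law, and it changes nothing on the two good events above.

Run this chain with the clock $N$. We obtain a finite reversible chain $Z$ such that $f(Z)$ has jumps at most $3\epsilon$ and, in a suitable coupling,
$$\Pr\Big(\sup_{t\le T}|f(Z_t)-X_t|>2\epsilon\Big)\le2\epsilon.$$
Lemma 2.3.1 and Proposition 1.2.2 b) give an equilibrium network whose visible law on $[0,T]$ is within Prokhorov distance $30\epsilon$ of the law of $X$. Since $T$ and $\epsilon$ are arbitrary, i) follows. ♦

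**Remark.** The noise level must be allowed to grow. In equilibrium, the spectral theorem gives $E(u(X_t)-u(X_0))^2\le2t\mathcal E(u)$. At a fixed noise level, each visible coordinate therefore satisfies the additional constraint $E(X_{i,t}-X_{i,0})^2\le\sigma^2t$.

# Chapter 3. Financial Applications

A risk factor in $\mathbb R^d$ is brought into the cube by applying $\Psi$ to each coordinate. This needs no moment condition and does not affect the existence of tree extensions. In this chapter stationary processes are extended to negative times.

## 3.1 Momentum and Rough Volatility

A time-reversible stationary process is *reflection positive* if
$$E\big[F((X_{-t})_{t\ge0})\,F((X_t)_{t\ge0})\big]\ge0 \tag{3.1}$$
for every square integrable functional $F$. For a hidden reversible process, the left side equals $E[E(F\mid Z_0)^2]$. The inequality passes to limits for bounded continuous $F$ depending on finitely many times, and then extends by $L^2$ approximation. Thus every law in $\mathcal S$ is time reversible and reflection positive.

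For a scalar process, taking $F=X_t-X_0$ shows that consecutive increments of equal length have non-positive covariance. Equilibrium symmetric networks cannot produce momentum.

### 3.1.1 Corollary: Gaussian Risk Factors

*Let $N$ be a centred scalar stationary Gaussian process with continuous paths and covariance $\gamma$. The law of $\Psi(N)$ belongs to $\mathcal S$ if and only if $\gamma$ is completely monotone on $[0,\infty)$.*

**Proof:** If the law belongs to $\mathcal S$, apply (3.1) to linear combinations of values of $N$. The bounded continuous kernel $\gamma(s+t)$ is then positive semidefinite. By the Bernstein–Widder theorem, $\gamma(t)=\int_{[0,\infty)}e^{-\lambda t}\,m(d\lambda)$ for a finite positive measure $m$.

Conversely, approximate $m$ by finitely supported measures on $(0,\infty)$. The corresponding Gaussian processes are sums of independent Ornstein–Uhlenbeck processes, so condition ii) holds. ♦

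For example, a Gaussian log-volatility with covariance $e^{-|t|^\alpha}$, $0<\alpha\le2$, is attainable exactly when $\alpha\le1$. This includes the whole rough range.

## 3.2 Reflection Positivity Is Not Sufficient

The next construction uses the classical fact that, from size five on, a positive semidefinite matrix with non-negative entries need not be completely positive (see Maxfield and Minc [1962]).

### 3.2.1 Theorem: A Six-Regime Volatility Model

*There is a continuous stationary scalar process, with volatility taking six values, that is time reversible and reflection positive but whose law does not belong to $\mathcal S$.*

**Proof:** On $\{1,\dots,5\}$, with indices taken modulo five, put
$$p_{ii}=0.46,\qquad p_{i,i\pm1}=0.27,\qquad p_{i,i\pm2}=0.$$
This matrix is symmetric and stochastic. Its eigenvalues $0.46+0.54\cos(2\pi j/5)$ are all positive.

Let the stationary regime process $Y$ alternate between the regime $0$ and the non-zero regimes, with independent exponential holding times of mean one. The successive non-zero regimes form a Markov chain with matrix $p$. Choose six distinct positive numbers $v_0,\dots,v_5$, let $\beta$ be an independent two-sided stationary reflected Brownian motion on $I$, and put
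$$X_t=\beta\Big(\int_0^tv_{Y_s}^2\,ds\Big).$$
Both $Y$ and $X$ are stationary and time reversible.

*Reflection positivity.* Given $Y_0=i\ne0$, the future and the reversed past of $Y$ are independent with the same law. Given $Y_0=0$, the previous and the next non-zero regimes have joint law $p_{ij}/5$. Conditionally on this pair, the two halves are independent: each waits an exponential time and then enters its assigned regime. So for $Y$, the left side of (3.1) has the form
$$\frac1{10}\sum_ia_i^2+\frac1{10}\sum_{i,j}p_{ij}b_ib_j\ge0,$$
where $a_i$ and $b_i$ are conditional expectations of $F$.

Given $Y$ and $X_0=x$, the two halves of $X$ are independent. The conditional expectation of $F$ on either half is the same functional $F_x$ of the corresponding half of $Y$. Since $X_0$ is independent of $Y$, applying the last inequality to $F_x$ and integrating over $x$ proves (3.1) for $X$.

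*Failure of the criterion.* Suppose that condition ii) holds. For each approximating process $f(Z)$, run 14 conditionally independent copies of $Z$ from a common stationary initial state. Take a weak limit point at rational times and extend by continuity. This gives processes $X^1,\dots,X^{14}$, any two of which have the joint law of the reversed past and the future of $X$.

The regimes can be read from the quadratic variation. All 14 processes have the same initial regime almost surely, and we condition on its being $0$. Let $J_a$ be the first non-zero regime of $X^a$. Each pair $(J_a,J_b)$ with $a\ne b$ has law $p_{ij}/5$, so its entries are equal or adjacent on the pentagon.

A pentagon has no triangle. Hence $J_1,\dots,J_{14}$ take at most two values, and at least $2\binom72=42$ of the $\binom{14}2=91$ pairs agree. But each pair agrees with probability $0.46<42/91$, a contradiction. ♦

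## 3.3 The Cost of Staying out of Equilibrium

By Theorem 1.3.3, a relaxing network can imitate such a process for a finite time. The next result bounds the cost in terms of the initial excess free energy $H(\nu\mid\mu)$, measured in units of the temperature $\sigma^2/2$.

### 3.3.1 Theorem: Free Energy Bound

*Let a symmetric network with equilibrium law $\mu$ start from a law $\nu$ with $H(\nu\mid\mu)<\infty$. Let $\bar P$ be the law of its visible path observed from an independent time uniform on $[0,T]$. For every $s>0$, the restrictions to $[0,s]$ satisfy*
$$\inf_{P'\in\mathcal S}\|\bar P-P'\|_{[0,s]}\le\Big(\frac{s\,H(\nu\mid\mu)}{8T}\Big)^{1/2}. \tag{3.2}$$
*Consequently, for each stationary $P\notin\mathcal S$ there is $c(P)>0$ such that every sequence of networks with $\bar P_n\to P$ weakly satisfies*
$$\liminf_n H(\nu_n\mid\mu_n)/T_n\ge c(P).$$

**Proof:** Let $f_t$ be the density of the network state at time $t$ with respect to $\mu$, and put $\bar f=T^{-1}\int_0^Tf_t\,dt$. By the Markov property, $\bar P$ is the visible law for the initial distribution $\bar f\mu$. The entropy dissipation inequality and the convexity of Fisher information give
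$$4T\,\mathcal E(\bar f^{1/2})\le4\int_0^T\mathcal E(f_t^{1/2})\,dt\le H(\nu\mid\mu).$$

Let $f$ be a smooth positive probability density with respect to $\mu$. The gradient diffusion with potential $V-\frac{\sigma^2}2\log f$ has equilibrium law $f\mu$, and its equilibrium visible law belongs to $\mathcal S$ by Theorem 2.1.2. By (1.3), its squared total variation distance on $[0,s]$ from the original network started with $f\mu$ is at most
$$\frac s{4\sigma^2}\int\Big|\frac{\sigma^2}2\nabla\log f\Big|^2f\,d\mu=\frac s2\,\mathcal E(f^{1/2}).$$
Choose such densities with $f^{1/2}\to\bar f^{1/2}$ in $H^1$. Then $f\to\bar f$ in $L^1(\mu)$, and (3.2) follows.

Finally, $\mathcal S$ is closed. If $P\notin\mathcal S$, its restriction to some interval $[0,s]$ has Prokhorov distance at least some $a>0$ from all restrictions of members of $\mathcal S$. The Prokhorov distance is bounded by total variation, so we may take $c(P)=8a^2/s$. ♦

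# Conclusion

Constant noise, pairwise interactions and symmetric weights do not prevent weak approximation of any continuous path law in the activation range, on a finite horizon and from a fixed starting point. In equilibrium there is a real restriction. With the noise level free, it is exactly the existence of invariant extensions to the 3-regular tree, and no other reversible hidden architecture has a larger closure among continuous processes.

These are representation results. They do not bound the number of hidden units, and they do not assert that a learning rule finds the weights. We have also not determined the equilibrium closure for one prescribed noise level.
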